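# Smoothing and sampling techniques for solving structured semidefinite programs with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs $\max\{\langle C,X\rangle_F:\langle A_j,X\rangle_F\le 1,\ X\succeq0\}$ with $m$ constraints, matrices of order $n$, a positive definite $C$, and a feasible dual. Baes and Bürgisser solve them with relative accuracy $\delta$ in $\tilde{\mathcal O}((n^3+mn^2)\mathcal W/\delta+mn^3)$ operations, where $\mathcal W$ is the width of the instance. We give a randomized method that needs $\tilde{\mathcal O}(n^3\mathcal W/\delta+mn^2)$ operations in real arithmetic. Its output is always feasible, and it has the requested accuracy with high probability. The same method finds an $\varepsilon$-optimal strategy for the column player of an $m\times d$ matrix game with entries in $[-1,1]$ in $\tilde{\mathcal O}(md+d^{3/2}/\varepsilon)$ operations.

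## 1 Introduction

Semidefinite programs (SDPs) arising in Combinatorial Optimization or in Statistics often have far more inequality constraints than variables. We study the problem

$$
\mathrm{OPT}:=\max_{X\succeq 0}\left\{\langle C,X\rangle_F:\ \langle A_j,X\rangle_F\le1\ \text{ for } j=1,\dots,m\right\},\tag{1.1}
$$

where the data are symmetric $n\times n$ matrices, $C$ is positive definite, and the dual is feasible. Let $\rho$ be the largest spectral norm of the matrices $C^{-1/2}A_jC^{-1/2}$. We call $\mathcal W:=\rho\cdot\mathrm{OPT}$ the *width*. In this introduction we write $\varepsilon:=\delta/\mathcal W$, where $\delta$ is the desired relative accuracy.

Interior-point methods depend only logarithmically on $1/\varepsilon$, but their cost grows quickly with the size of the problem (see [HJS+22]). Baes and Bürgisser [BB] applied Nesterov's smoothing techniques [Nes05, Nes07] to (1.1). Given a dual feasible point $\bar y$, so that $\|\bar y\|_1\ge\mathrm{OPT}$, their Theorem 5.2 bounds the number of operations by

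$$
\mathcal O\left(\frac{n^3+mn^2}{\delta}\,\rho\,\|\bar y\|_1\sqrt{\ln(m)\ln(n)}+mn^3\right).\tag{1.2}
$$

Each iteration spends $n^3$ operations on a matrix exponential and $mn^2$ on a pass over the constraints. The passes dominate as soon as $m>n$. Can we dispense with them and still keep the rate $1/\varepsilon$?

The methods of [BBN13] and [CDST19] make the exponential cheaper, but they visit all the constraints at every iteration. Garber and Hazan [GH16] and Brandão et al. [BDGV26] sample the data instead. For dense matrices, the latter need $\tilde{\mathcal O}(mn/\varepsilon^2+n^2/\varepsilon^{2.5})$ operations. This is sublinear for coarse accuracies, but $m$ is again multiplied by a power of $1/\varepsilon$.

Such products also appear in the first-order bounds for dense $m\times d$ matrix games with $m\ge d$. Sampling gives $\tilde{\mathcal O}(m/\varepsilon^2)$ [GK95], variance reduction gives $\tilde{\mathcal O}(md+m\sqrt d/\varepsilon)$ [CJST19], and ball acceleration gives $\tilde{\mathcal O}(md+m(d/\varepsilon)^{2/3}+d/\varepsilon^2)$ [CJJS24]. Karmarkar et al. [KOS26] need only $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products, each of which is a full pass.

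In this paper, we answer the question positively. Theorem 5.1 solves (1.1) by a randomized method in

$$
\tilde{\mathcal O}\left(\frac{n^3\,\mathcal W}{\delta}+mn^2\right)\tag{1.3}
$$

operations. Up to logarithmic factors, the term of (1.2) that couples $m$ with $1/\delta$ disappears, and the additive term drops to the size of a dense input. For instance, when $m=n^3$ and $\varepsilon=n^{-2}$, the bound (1.3) is nearly linear in the input size $n^5$, whereas (1.2) is at least $n^7$ and the bound of [BDGV26] is $n^8$.

The result follows from a theorem on maxima of affine functions over any set with a prox-function. For matrix games, that theorem gives $\tilde{\mathcal O}(md+d^{3/2}/\varepsilon)$ for the column player. This divides the second term of [CJST19] by $m/d$. Up to logarithmic factors, it never exceeds the bound of [CJJS24], and for $\varepsilon\ge1/d$ it does not exceed the interior-point bound $\tilde{\mathcal O}(md+d^{5/2})$ of [BLL+21].

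Unlike (1.2), our result is randomized and gives only a primal solution. It has larger logarithmic factors and does not exploit sparsity. Sublinear methods remain faster for coarse accuracies, and interior-point methods for very fine ones. We report no numerical experiments.

Our scheme samples differences of gradients on dyadic time scales and reuses each sample over many iterations. We prove that the error of such a sample has two parts. One is dominated by a Bregman distance, in all directions at once. The other involves only $\tilde{\mathcal O}(d)$ draws on average, however large $m$ is. The scheme is designed to absorb both.

Several ingredients come from earlier work. Sampling from differences is due to [CJST19]. Anchor points and their random renewal come from [All17, KHR20], and anchors on several time scales appear in [KOS26]. Our smoothing function joins the exponential to the modified barrier of [Pol92], in the spirit of the hybrid regularizer of [BCL18]. Tracking slacks with sketches is a tool of interior-point methods [BLSS20], and sampling through a tree of sketches is also used in [LP26]. As in [CJJS24], rejection sampling makes the iterates independent of the sketch. Lemma 3.1 combines Lewis's change of density [Lew78] with an argument of [CP15] and with the idea of discounting a few rows [CLM+15]. For least-squares problems, an analogous replacement of $m$ by $d$ was obtained in [AKK+20].

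We set up the smoothing in Section 2 and the sampling in Section 3. Section 4 presents the gradient scheme and its complexity. We apply it to (1.1) in Section 5. The Appendix proves some scalar inequalities.

## 2 Smoothing techniques

We count operations on real numbers, including exponentials, logarithms, square roots and uniform random draws. As in [BB], an eigendecomposition of order $n$ costs $\mathcal O(n^3)$ operations. The notation $\tilde{\mathcal O}$ hides fixed powers of the logarithms of the dimensions, of the inverse accuracy, of the width, and of the inverse failure probability.

### 2.1 The problem and its prox-function

Let $E$ be a Euclidean space of dimension $d$, with an arbitrary norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Let $Q\subset E$ be nonempty, compact and convex, and let $h_1,\dots,h_m$ be affine functions with gradients $a_1,\dots,a_m$. We consider

$$
h^*:=\min_{x\in Q}h(x),\qquad h(x):=\max_{j=1,\dots,m}h_j(x),\tag{2.1}
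$$

under two assumptions.

**Assumption A:** $\|a_j\|_*\le1$, and $|h_j|\le1$ on $Q$, for every $j$.

**Assumption B:** There is a continuous, $1$-strongly convex function $r:Q\to[0,1]$ such that the maximizer of $\langle g,x\rangle-r(x)$ over $Q$ can be computed in $\Pi$ operations for every $g\in E$.

Repeating some constraints, we may assume that $m\ge2$ is a power of two. We also fix an iteration number $T=2^L$ with an integer $L\ge1$.

We lift the problem to $Z:=Q\times[-1,1]\times\{1\}\subset E\times\mathbb R^2$. Let $\hat a_0:=(0,1,-h^*)$ and $\hat a_j:=(a_j,-1,h_j(0))$ for $j\geq 1$. For $z=(x,\lambda,1)\in Z$, we have

$$
\langle\hat a_0,z\rangle=\lambda-h^*,\qquad\langle\hat a_j,z\rangle=h_j(x)-\lambda .
$$

We measure differences of points of $Z$ by $\|(x,\lambda,0)\|^2:=\|x\|^2+\lambda^2$. The corresponding dual seminorm ignores the last coordinate. Thus $\|\hat a_j\|_*^2\le2$, and $|\langle\hat a_j,z\rangle|\le2$ on $Z$. We set $z^*:=(x^*,h^*,1)$, where $x^*$ solves (2.1).

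Let $\bar r(z):=r(x)+\lambda^2/2$ and

$$
\varphi(g):=\max_{z\in Z}\{\langle g,z\rangle-\bar r(z)\},\qquad V(g,z):=\varphi(g)-\langle g,z\rangle+\bar r(z).
$$

The maximizer $z(g)$ costs $\Pi+\mathcal O(d)$ operations and does not depend on the last coordinate of $g$. We have $V(0,z^*)\le2$, and strong convexity gives the standard inequalities

$$
V(g,z)\ge\tfrac12\|z-z(g)\|^2,\qquad 0\le\varphi(g+f)-\varphi(g)-\langle f,z(g)\rangle\le\tfrac12\|f\|_*^2.\tag{2.2}
$$

If the random vectors $f_j$ are independent and centered, adding them one at a time yields

$$
\mathbb E\,\varphi\Big(g+\sum_jf_j\Big)\le\varphi(g)+\tfrac12\sum_j\mathbb E\|f_j\|_*^2.\tag{2.3}
$$

### 2.2 Smooth approximation of the objective function

Define

$$
\psi(s):=\begin{cases}e^s,&s\ge0,\\1-\ln(1-s),&s\le0,\end{cases}\qquad\nu(s):=\sqrt{\psi''(s)},\qquad q(s):=\int_0^s\nu(t)\,dt .
$$

The function $\psi$ is convex and twice continuously differentiable. We write $\beta(s',s):=\psi(s')-\psi(s)-\psi'(s)(s'-s)$. The next lemma is proved in the Appendix.

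**Lemma 2.1** *Let $s,s'\in\mathbb R$ and $u:=|q(s')-q(s)|$.*

(a) *We have $e^s\le\psi'(s)\le\psi(s)+\ln(1+|s|)$ and $\psi''\le\psi'$. If $|s'-s|\le1$, then $\beta(s',s)\le\frac32\psi'(s)(s'-s)^2$.*

(b) *We have $\min\{1,u^2\}\le3\beta(s',s)$.*

(c) *If $u\le1$, then $|\psi'(s')-\psi'(s)|\le\min\{2\psi'(s),\,e\,\nu(s)u\}$, and for every $s''\in\mathbb R$,*
$$|\psi'(s')-\psi'(s)|\,|s''-s|\le3u^2+11\beta(s'',s).$$

(d) *If $|q(\bar s)-q(s)|\le1$ and $\zeta:=\nu(\bar s)(s'-s)$, then $\min\{1,|\zeta|\}\le e^2\min\{1,u\}$ and $\min\{1,u\}\le e^2|\zeta|$.*

For $w\in E\times\mathbb R^2$, let $s_j(w):=\langle\hat a_j,w\rangle$ and

$$
F(w):=\langle\hat a_0,w\rangle+\frac1m\sum_{j=1}^m\psi(s_j(w)),\qquad y_j(w):=\frac{\psi'(s_j(w))}m,\qquad Y(w):=\sum_{j=1}^my_j(w).
$$

Then $\nabla F(w)=\hat a_0+\sum_jy_j(w)\hat a_j$. We evaluate $F$ at points $tz$ with $z\in Z$, so $1/t$ acts as the smoothness parameter. Since $\langle\hat a_0,z^*\rangle=0$ and $s_j(z^*)\le0$, we have

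$$
\gamma(w):=-\langle\nabla F(w),z^*\rangle=\sum_jy_j(w)\,|s_j(z^*)|\ge0 .
$$

We use two measures of distance:

$$
D(w,v):=\frac1m\sum_j\beta(s_j(w),s_j(v)),\qquad\mu(w,v):=\frac1m\sum_j\min\left\{1,\big(q(s_j(w))-q(s_j(v))\big)^2\right\}.
$$

The first is the Bregman distance of $F$. The square root of the second is a pseudometric, and Lemma 2.1(b) gives

$$
\mu(w,v)\le\min\{1,3D(w,v)\}.\tag{2.4}
$$

**Lemma 2.2** *Let $c_0:=1+\ln(m)+\ln(1+2T)$. If $w=tz$ with $z=(x,\lambda,1)\in Z$ and $0\le t\le T$, then*
$$F(w)+c_0\ge1+t\,(h(x)-h^*)+Y(w)/2 .$$

**Proof**
We have $\langle\hat a_0,w\rangle=t(h(x)-h^*)-\max_js_j(w)$. By Lemma 2.1(a),
$$\max_js_j(w)\le\ln(mY(w))\le\ln(m)+Y(w)/2,\qquad\frac1m\sum_j\psi(s_j(w))\ge Y(w)-\ln(1+2T).$$
Combining these three relations proves the claim. ■

## 3 Sampling differences of gradients

### 3.1 A sampling lemma

The following lemma is the reason why the dimension can replace the number of constraints.

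**Lemma 3.1** *Let $f_1,\dots,f_m$ span a space of dimension at most $d_0$, and let $N_1,\dots,N_m$ be independent Poisson variables with means $p_1,\dots,p_m$. Let $b>0$ and $0<\kappa\le1$. There is a deterministic set $O$ with $\sum_{j\in O}p_j\le bd_0$ such that, with probability at least $1-2m\exp(-\kappa^2b/4)$,*

$$
\Big|\sum_{j\notin O}(N_j-p_j)\langle f_j,w\rangle\Big|\le\kappa\sum_{j=1}^mp_j\,|\langle f_j,w\rangle|\qquad\text{for all }w.\tag{3.1}
$$

**Proof**
We discard the zero vectors and work in the span of the others. Let $\ell(t):=t$ for $t\le1/b$ and $\ell(t):=(1+\ln(bt))/b$ for $t\geq 1/b$. For $\omega>0$, maximize

$$
\ln\det P-\sum_jp_j\,\ell(\|Pf_j\|_2)-\frac\omega2\|P\|_F^2
$$

over the square matrices $P$ with positive determinant. The maximum is attained, because $\ell\ge0$ and so the superlevel sets are compact. At a maximizer, put $t_j:=\|Pf_j\|_2$ and $u_j:=Pf_j/t_j$. The derivative at $s=0$ along $(I+sH)P$ vanishes for every matrix $H$. Hence

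$$
I=\sum_jp_j\min\{t_j,1/b\}\,u_ju_j^T+\omega PP^T.\tag{3.2}
$$

Let $O:=\{j:t_j>1/b\}$. Taking traces in (3.2) gives $\sum_{j\in O}p_j\le bd_0$.

Let $\xi:=\sum_{j\notin O}(N_j-p_j)f_j$ and fix $i$. Then $\langle u_i,P\xi\rangle=\sum_{j\notin O}(N_j-p_j)x_j$ with $x_j:=t_j\langle u_i,u_j\rangle$. Here $|x_j|\le1/b$, and (3.2) gives $\sum_{j\notin O}p_jx_j^2\le1/b$. For $|a|\le b$, it follows that

$$
\mathbb E\exp(a\langle u_i,P\xi\rangle)=\exp\Big(\sum_{j\notin O}p_j(e^{ax_j}-1-ax_j)\Big)\le\exp(a^2/b).
$$

Take $a=\pm\kappa b/2$. By Markov's inequality and a union bound, $\max_i|\langle u_i,P\xi\rangle|\le\kappa$ holds with the probability stated in the lemma.

Multiplying (3.2) by $P^{-1}$ on the left and by $P\xi$ on the right, we obtain

$$
\xi=\sum_ip_i\,\frac{\min\{t_i,1/b\}}{t_i}\,\langle u_i,P\xi\rangle\,f_i+\omega P^TP\xi .
$$

As $\omega PP^T\preceq I$, the last term has Euclidean norm at most $\sqrt\omega\,\|P\xi\|_2\le\sqrt\omega\,\sum_j|N_j-p_j|/b$. On the above event, (3.1) therefore holds up to the additive term $\sqrt\omega\,\|w\|_2\sum_j|N_j-p_j|/b$.

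Finally, let $\omega\to0$ along a sequence on which $O$ is constant. With at least the stated probability, infinitely many of the corresponding events occur, and then (3.1) follows in the limit. ■

The set $O$ serves only in the analysis and is never computed.

### 3.2 Links

From now on,

$$
\kappa:=\frac1{100L^2},\qquad b:=\frac{4\ln(40mT)}{\kappa^2},\qquad d_0:=\min\{m,d+2\}.
$$

A *reference vector* $\bar s\in\mathbb R^m$ is *$a$-accurate at $v$* if $|q(\bar s_j)-q(s_j(v))|\le a$ for every $j$. Suppose that this holds with $a\le1$. Given a second point $v'$, put

$$
\zeta_j:=\nu(\bar s_j)\,s_j(v'-v),\qquad c_j:=y_j(v')-y_j(v),\qquad H:=\{j:|\zeta_j|>1/(8L)\}.
$$

The *link from $v$ to $v'$ with resolution $\Delta>0$* is the following operation. It draws independent Poisson variables $N_j$ with means $|c_j|/\Delta$ for $j\notin H$, and returns

$$
\sum_{j\in H}c_j\hat a_j+\Delta\sum_{j\notin H}N_j\,\mathrm{sign}(c_j)\,\hat a_j
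$$

as an estimate of $\nabla F(v')-\nabla F(v)$. It also produces a new reference vector, in which $\bar s_j$ is replaced by $s_j(v')$ for $j\in H$.

**Lemma 3.2** *The new reference vector is $(a+1/L)$-accurate at $v'$. The error of the estimate is a sum $\xi'+\xi''$, where*

$$
\xi''=\Delta\sum_{j\in O}(N_j-\mathbb EN_j)\,\mathrm{sign}(c_j)\,\hat a_j,\qquad\sum_{j\in O}\mathbb EN_j\le bd_0,\tag{3.3}
$$

*for a set $O$ that does not depend on the draws. With probability at least $1-1/(20T)$,*

$$
|\langle\xi',z^*\rangle|\le2\kappa\gamma(v')\quad\text{and}\quad|\langle\xi',w-v'\rangle|\le\kappa\big(3\mu(v,v')+11D(w,v')\big)\ \text{ for all }w.\tag{3.4}
$$

**Proof**
For $j\notin H$, Lemma 2.1(d) and $e^2<8$ give $|q(s_j(v'))-q(s_j(v))|\le1/L$. This proves the first claim.

Now apply Lemma 3.1 to the vectors $\mathrm{sign}(c_j)\hat a_j$ with $j\notin H$. We obtain (3.3) and, with the stated probability,
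$$|\langle\xi',w\rangle|\le\kappa\sum_{j\notin H}|c_j|\,|s_j(w)|\qquad\text{for all }w.$$
Both parts of (3.4) follow from Lemma 2.1(c) with $s=s_j(v')$ and $s'=s_j(v)$. ■

### 3.3 Computing a link

We place the constraints at the leaves of a complete binary tree of height $k_0:=\log_2m$, and identify each node with its set $I$ of leaves. Let $R:=\lceil24k_0^2\ln(80mT)\rceil$. We draw, once, independent uniform signs $\sigma_{ij}$ for $i\le R$ and $j\le m$. The node $I$ stores

$$
\sum_{j\in I}\nu(\bar s_j)^2\qquad\text{and}\qquad\sum_{j\in I}\sigma_{ij}\,\nu(\bar s_j)\,\hat a_j\quad(i=1,\dots,R).
$$

Building the tree costs $\tilde{\mathcal O}(md)$ operations, and changing one entry of $\bar s$ costs $\tilde{\mathcal O}(d)$. Taking scalar products with $v'-v$, we can compute

$$
X_I:=\frac1R\sum_{i=1}^R\Big(\sum_{j\in I}\sigma_{ij}\zeta_j\Big)^2
$$

in $\tilde{\mathcal O}(d)$ operations. We call the signs *good* for a link if, at every node, $X_I$ is within a factor $1+1/k_0$ of $\|\zeta_I\|_2^2:=\sum_{j\in I}\zeta_j^2$.

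By [Ach03], for a fixed $\zeta$ and $0<\iota\le1/2$, the relative error of $X_I$ exceeds $\iota$ with probability at most $2\exp(-R\iota^2/6)$. Take $\iota=1/(2k_0)$ and sum over the fewer than $2m$ nodes. The signs are then good for any fixed link with probability at least $1-1/(20T)$.

**Lemma 3.3** *For every choice of good signs, the link from $v$ to $v'$ can be performed, with exactly the prescribed distribution, in an expected number of operations*
$$\tilde{\mathcal O}\left(d\left(1+m\,\mu(v,v')+\frac{\sqrt{Y(v)\,\mu(v,v')}}{\Delta}\right)\right).$$

**Proof**
For a node $I$ of height $k$, let $n_I:=(1+1/k_0)^k\sqrt{X_I}$. At a leaf, $n_{\{j\}}=|\zeta_j|$. Since the signs are good,
$$n_I^2\le16\|\zeta_I\|_2^2\qquad\text{and}\qquad n_I^2\ge n_{I'}^2+n_{I''}^2,$$
where $I'$ and $I''$ are the children of $I$. Also, Lemma 2.1(d) gives

$$
\sum_j\min\{1,\zeta_j^2\}\le e^4m\,\mu(v,v').\tag{3.5}
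$$

We first find $H$. Starting at the root, we visit the children of every visited node with $n_I>1/(8L)$. The visited leaves above this threshold are exactly the elements of $H$. The visited nodes with $n_I\le1/(8L)$, which we call *terminal*, partition the complement of $H$. A node above the threshold satisfies $\sum_{j\in I}\min\{1,\zeta_j^2\}\ge(32L)^{-2}$. Applying (3.5) at each height, we see that $\tilde{\mathcal O}(1+m\mu(v,v'))$ nodes are visited.

We now draw the $N_j$. Let $W_I:=n_I\big(\sum_{j\in I}\nu(\bar s_j)^2\big)^{1/2}$. The Cauchy–Schwarz inequality gives $W_I\ge W_{I'}+W_{I''}$. For $j\notin H$, we use Lemma 2.1(c), Lemma 2.1(d), and the bound $\nu(s_j(v))\le e\,\nu(\bar s_j)$ from (A.1) to get
$$m|c_j|\le e^4\,\nu(\bar s_j)\,|\zeta_j|=e^4W_{\{j\}}.$$

At each terminal node $I$, we release a Poisson number of particles with mean $e^4W_I/(m\Delta)$. Independently of the others, a particle moves from a node $I$ to its child $I'$ with probability $W_{I'}/W_I$, and disappears if it moves to neither child. At the leaf $j$, we keep it with probability $m|c_j|/(e^4W_{\{j\}})$. By Poisson thinning, the numbers of particles kept at the leaves are independent Poisson variables with means $|c_j|/\Delta$.

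Each particle costs $\tilde{\mathcal O}(d)$ operations. Since $\psi''\le\psi'$, we have $\sum_j\nu(\bar s_j)^2\le e^2mY(v)$. The Cauchy–Schwarz inequality and (3.5) then give

$$
\sum_{I\text{ terminal}}W_I\le\big(e^2mY(v)\big)^{1/2}\Big(16\sum_{j\notin H}\zeta_j^2\Big)^{1/2}=\mathcal O\Big(m\sqrt{Y(v)\mu(v,v')}\Big).
$$

This bounds the expected number of particles. Updating the tree on $H$ costs $\tilde{\mathcal O}(d|H|)$ further operations. ■

## 4 A fast gradient scheme with sampled gradients

### 4.1 The scheme

We set

$$
\Gamma:=2(L+1)(c_0+10),\qquad M:=20\Gamma,\qquad\eta:=\frac1{7\sqrt{(L+1)M}},
$$

and, for $0\le k<L$,

$$
\tau_k:=\frac{2^{-k}}{\sum_{i=0}^{L-1}2^{-i}},\qquad\Delta_k:=\frac1{\sqrt{b\,d_0\,T\,2^k}} .
$$

Note that $2^{-k-1}\le\tau_k\le2^{-k}$ and $4\eta L\le1$. Let $K_0,K_1,\dots$ be independent *levels* in $\{0,\dots,L-1\}$ with $\mathbb P(K_t\ge k)=2^{-k}$ for $k<L$. We write $J_t:=\max\{K_0,\dots,K_t\}$ and $J_{-1}:=-1$.

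Each level $k=0,\dots,L$ holds two anchors $v^k$ and $g^k$, an estimate $G^k$ of $\nabla F(v^k)$, and a reference vector. Level $L$ never changes.

**Algorithm 4.1** Fast gradient scheme with links

1. Set $w_0:=0$, $g_0:=0$ and $z_0:=z(0)$. For every $k$, set $v^k:=0$, $g^k:=0$, $G^k:=\nabla F(0)$, and take $0$ as the reference vector.
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp;Set $v_t:=w_t+\eta z_t$ and draw $K:=K_t$.
4. &emsp;Perform the link from $v^{K+1}$ to $v_t$ with resolution $\Delta_K$, using the reference vector of level $K+1$. Let $\hat G$ be its estimate.
5. &emsp;For $k\le K$, set $v^k:=v_t$, $g^k:=g_t$, $G^k:=G^{K+1}+\hat G$, and assign the new reference vector to level $k$.
6. &emsp;Set $\Phi_t:=(L+1)G^0-\sum_{k=0}^{J_t}G^k$ and $g_{t+1}:=\sum_{k=0}^{L-1}\tau_kg^k-\eta\Phi_t$.
7. &emsp;Set $z_{t+1}:=z(g_{t+1})$ and $w_{t+1}:=w_t+\eta z_{t+1}$.
8. **end for**
9. Return the $Q$-component $\bar x$ of $w_T/(\eta T)$.

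The unknown value $h^*$ enters only the last coordinates of $G^k$, $\Phi_t$, $g^k$ and $g_t$. These do not affect the points $z_t$, so an implementation omits them. By Lemma 3.2 and induction, the reference vector of level $k$ is $(1-k/L)$-accurate at $v^k$. Every link is therefore well defined.

We write $v_t^k$ and $g_t^k$ for the anchors after line 5 of step $t$. The link performed at step $t$ has level $K_t$. It is *alive* during the steps $t,\dots,t'-1$, where $t'$ is the first later step with $K_{t'}\ge K_t$. At most one link of each level is alive at a time.

Let $\xi_t^k$ be the error of the link of level $k$ that is alive at step $t$, or $0$ if there is none. By induction, $G^k=\nabla F(v_t^k)+\sum_{i\ge k}\xi_t^i$ after line 5. Hence

$$
\Phi_t=(L+1)\nabla F(v_t)-\sum_{k=0}^{J_t}\nabla F(v_t^k)+\sum_{k=0}^{L-1}(L-k)\,\xi_t^k.\tag{4.1}
$$

### 4.2 Iteration number

We first analyze an *idealized run*. Its Poisson variables are drawn directly, without the tree, and the part $\xi'$ of an error is replaced by $0$ whenever (3.4) fails. Thus (3.4) holds for all its links. Let

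$$
\theta:=\min\{t:\ t=T\text{ or }Y(w_t)>M\},\qquad\mu_t:=\mu\big(v_t^{K_t+1},v_t\big).
$$

The event $\{t<\theta\}$ is determined before $K_t$ is drawn.

**Theorem 4.1** *Under Assumptions A and B, the idealized run satisfies*
$$\mathbb E\,[F(w_\theta)+c_0]\le\Gamma\qquad\text{and}\qquad\mathbb E\sum_{t<\theta}\mu_t\le6\Gamma+2 .$$
*With probability at least $9/10$, we have $\theta=T$ and $h(\bar x)-h^*\le10\Gamma/(\eta T)$.*

**Proof**
For $0\le k\le L$ and $t\ge-1$, define

$$
F_t^k(w):=\begin{cases}D(w,v_t^k),&k\le J_t,\\F(w)+c_0,&k>J_t,\end{cases}\qquad\qquad\Psi_t:=\sum_{k=0}^LF_t^k .
$$

By Lemma 2.2, these functions are nonnegative at all the iterates. The function $\Psi_t-(L+1)F$ is affine, and the first two terms of (4.1) add up to $\nabla\Psi_t(v_t)$. Put

$$
S_t:=D(w_t,v_t)+\sum_{k=0}^{K_t}F_{t-1}^k(w_t),\qquad\Xi:=\Psi_{\theta-1}(w_\theta)+\sum_{t<\theta}S_t .
$$

We shall prove that $\mathbb E\,\Xi\le\Gamma$. All the expectations below are finite, because the points $v_t,w_t$ and the Poisson means are bounded.

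*Step 1: two consequences of the random levels.* If $K_t=k-1$ with $1\le k\le L-1$, then (2.4) and Lemma 2.2 give
$$\mu_t\le2\mu(v_t^k,w_t)+2\mu(w_t,v_t)\le6F_{t-1}^k(w_t)+6D(w_t,v_t).$$
This case has probability $2^{-k}=\mathbb P(K_t\ge k)$. The remaining case $K_t=L-1$ has probability $2/T$, and $\mu_t\le1$. Therefore

$$
\mathbb E\sum_{t<\theta}\mu_t\le6\,\mathbb E\,\Xi+2.\tag{4.2}
$$

Next, let $\chi_t\ge0$ be determined before $K_t$ is drawn, and let $\chi_{-1}\ge0$ be a constant. For $k<L$, put $\chi_t^k:=\chi_{t'}$, where $t'\le t$ is the last step with $K_{t'}\ge k$, and $t':=-1$ if there is none. A value is selected with probability $2^{-k}$, and is then held for an independent time of mean $2^k$. Hence

$$
\mathbb E\sum_{t<\theta}\chi_t^k\le2^k\chi_{-1}+\mathbb E\sum_{t<\theta}\chi_t.\tag{4.3}
$$

*Step 2: one iteration.* Let $t<\theta$. Line 5 replaces $F_{t-1}^k(w_t)$ by $D(w_t,v_t)$ for the $K_t+1\le L$ levels $k\le K_t$. Thus
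$$\Psi_t(w_t)\le\Psi_{t-1}(w_t)-S_t+(L+1)D(w_t,v_t).$$
Expanding $\Psi_t$ around $v_t$, we also have
$$\Psi_t(w_{t+1})-\Psi_t(w_t)=\eta\langle\nabla\Psi_t(v_t),z_{t+1}\rangle+(L+1)\big(D(w_{t+1},v_t)-D(w_t,v_t)\big).$$

Since $\psi''\le\psi'$, we have $Y(v_t)\le e^{2\eta}Y(w_t)\le2M$. Moreover, $w_{t+1}-v_t=\eta(z_{t+1}-z_t)$, so $|s_j(w_{t+1}-v_t)|\le4\eta\le1$. Lemma 2.1(a), (2.2) and $g_t^0=g_t$ give
$$(L+1)D(w_{t+1},v_t)\le6(L+1)M\eta^2\|z_{t+1}-z_t\|^2\le\frac{\tau_0}2V(g_t^0,z_{t+1}).$$

Let $U(g):=V(g,z^*)\ge0$. Line 6 and the equality $V(g_{t+1},z_{t+1})=0$ yield the identity
$$U(g_{t+1})=\sum_{k<L}\tau_k\big(U(g_t^k)-V(g_t^k,z_{t+1})\big)+\eta\langle\Phi_t,z^*-z_{t+1}\rangle .$$

We combine the last four displays with (4.1) and sum over $t<\theta$. As $\Psi_{-1}(0)=(L+1)(1+c_0)$, we obtain

$$
\begin{aligned}
\Xi\le{}&(L+1)(1+c_0)+\sum_{t<\theta}\Big(\sum_{k<L}\tau_kU(g_t^k)-U(g_{t+1})\Big)+\eta\sum_{t<\theta}\langle\nabla\Psi_t(v_t),z^*\rangle\\
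&+\sum_{t<\theta}\sum_{k<L}\Big(\eta(L-k)\langle\xi_t^k,z^*-z_{t+1}\rangle-\frac{\tau_k}2V(g_t^k,z_{t+1})\Big).
\end{aligned}\tag{4.4}
$$

Apply (4.3) with $\chi_t=U(g_t)$ and $\chi_{-1}=U(0)\le2$, and telescope. The first sum in (4.4) then has expectation at most $2L+2$. For the other sums, we split each error as $\xi'+\xi''$.

*Step 3: the gradients and the parts $\xi'$, paired with $z^*$.* By (3.4), their total contribution at step $t$ is at most
$$\eta\Big(-(L+1)\gamma(v_t)+(1+2L\kappa)\sum_{k\le J_t}\gamma(v_t^k)\Big).$$
Apply (4.3) with $\chi_t=\gamma(v_t)$ and $\chi_{-1}=0$. Since $L(1+2L\kappa)\le L+1$, the sum over $t<\theta$ has nonpositive expectation.

*Step 4: the parts $\xi'$, paired with $z_{t+1}$.* Consider the link of level $k$ performed at step $t<\theta$. Let $t,\dots,t'-1$ be the steps before $\theta$ during which it is alive. By line 7, its contribution telescopes to $-(L-k)\langle\xi',w_{t'}-w_t\rangle$. By (3.4), this is at most
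$$L\kappa\big(6\mu_t+11D(w_{t'},v_t)+11D(w_t,v_t)\big).$$
Here $D(w_t,v_t)$ is the first term of $S_t$. Also, $D(w_{t'},v_t)=F_{t'-1}^k(w_{t'})$ is a term of $S_{t'}$ if $t'<\theta$, and a term of $\Psi_{\theta-1}(w_\theta)$ if $t'=\theta$. No term of $\Xi$ is used twice. By (4.2), the expected total over all the links is at most
$$L\kappa\,(47\,\mathbb E\,\Xi+12)\le\tfrac12\mathbb E\,\Xi+1 .$$

*Step 5: the parts $\xi''$ and the terms $V$.* Fix a level $k$ and consider a link of that level. The anchor $g:=g_t^k$ is constant while the link is alive, and is known before its Poisson variables are drawn. Put
$$f:=\frac{2\eta(L-k)}{\tau_k}\,\xi'',\qquad X':=\varphi(g-f)-\varphi(g)+\langle f,z(g)\rangle\ge0,\qquad X'':=\langle f,z^*-z(g)\rangle .$$
The definition of $\varphi(g-f)$ gives $\langle f,z^*-z\rangle-V(g,z)\le X'+X''$ for every $z\in Z$. So level $k$ contributes at most $\frac{\tau_k}2(X'+X'')$ at each step during which this link is alive. When no link of level $k$ is alive, its contribution is nonpositive.

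Condition on the entire sequence of levels. The factor in front of $\xi''$ is at most $2^k$, and $4^k\Delta_k^2bd_0=2^k/T$. Given also the earlier draws, (2.3) and (3.3) imply
$$\mathbb EX'\le2^k/T,\qquad\mathbb EX''=0,\qquad\mathbb E(X'')^2\le16\cdot2^k/T .$$
The last bound uses $|\langle\hat a_j,z^*-z(g)\rangle|\le4$. We set $X'=X''=0$ for the links performed at steps $t\ge\theta$, which preserves these bounds. The sum of the terms $X'$ over at most $T$ steps then has expectation at most $2^k$.

Let $l_1,l_2,\dots$ be the full lifetimes of the successive links of level $k$ performed before step $T$. The partial sums of $\sum_il_iX_i''$ form a martingale starting at $0$. The sum of the terms $X''$ over the steps $t<\theta$ lies between two consecutive partial sums. By Doob's $L^2$ inequality, its expectation is at most $2\,(16\cdot2^kT^{-1}\sum_il_i^2)^{1/2}$.

We now remove the conditioning. Each step starts a link of level $k$ with probability at most $2^{-k}$. Its lifetime is geometric, with second moment at most $2\cdot4^k$. Hence $\mathbb E\sum_il_i^2\le2T2^k$, and Jensen's inequality bounds the previous expression by $12\cdot2^k$ in expectation. Level $k$ therefore contributes at most $\frac{\tau_k}2\cdot13\cdot2^k\le7$.

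*Step 6: conclusion.* Inserting these bounds into (4.4), we get
$$\mathbb E\,\Xi\le(L+1)(1+c_0)+(2L+2)+\big(\tfrac12\mathbb E\,\Xi+1\big)+7L,$$
and thus $\mathbb E\,\Xi\le\Gamma$. Since $F(w_\theta)+c_0=F_{\theta-1}^L(w_\theta)\le\Xi$, this and (4.2) prove the two expectation bounds.

By Markov's inequality, $F(w_\theta)+c_0\le10\Gamma$ with probability at least $9/10$. In that case Lemma 2.2 gives $Y(w_\theta)<M$, so that $\theta=T$. It also gives $\eta T(h(\bar x)-h^*)\le10\Gamma$. ■

### 4.3 Complexity

**Theorem 4.2** *Suppose that Assumptions A and B hold, and let $0<\varepsilon\le1$ and $0<\alpha<1$. A randomized method returns a point $x\in Q$ that satisfies $h(x)\le h^*+\varepsilon$ with probability at least $1-\alpha$, using at most*

$$
\tilde{\mathcal O}\left(md+\frac{d\sqrt{\min\{m,d\}}+\Pi}{\varepsilon}\right)
$$

*operations.*

**Proof**
Let $T\ge2$ be the smallest power of two with $10\Gamma/(\eta T)\le\varepsilon$. As $\Gamma/\eta=\mathcal O(\ln^{7/2}(mT))$, we have $T=\tilde{\mathcal O}(1/\varepsilon)$.

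We run Algorithm 4.1 with a single tree, and record for each living link the entries of $\bar s$ that it overwrote. Before line 4, we undo the recorded changes of the links of level at most $K_t$, the most recent first. This restores the reference vector of level $K_t+1$. Every change is undone at most once, so this at most doubles the cost of the updates.

The idealized run does not involve the signs. By a union bound, with probability at least $9/10$ the signs are good for all its links and no $\xi'$ has to be replaced. Whenever the signs are good, Lemma 3.3 produces the prescribed distribution, whatever their values are. We can thus couple the two runs, keeping the idealized one independent of the signs, so that they agree until one of these two failures occurs.

For $t<\theta$, the link of step $t$ starts at $0$ or at an earlier point $v_{t'}$, where $Y\le2M$. By Lemma 3.3, the expected cost up to step $\theta$ or the first failure is

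$$
\tilde{\mathcal O}\left(md+T(d+\Pi)+md\;\mathbb E\sum_{t<\theta}\mu_t+d\sqrt M\;\mathbb E\sum_{t<\theta}\frac{\sqrt{\mu_t}}{\Delta_{K_t}}\right),
$$

where the expectations refer to the idealized run. Since $\mathbb E\,2^{K_t}\le L$, Theorem 4.1 and the Cauchy–Schwarz inequality give

$$
\mathbb E\sum_{t<\theta}\frac{\sqrt{\mu_t}}{\Delta_{K_t}}\le\sqrt{bd_0T}\,\sqrt{6\Gamma+2}\,\sqrt{TL}=\tilde{\mathcal O}\big(T\sqrt{d_0}\big).
$$

The expected cost is therefore $\tilde{\mathcal O}(md+T(d\sqrt{d_0}+\Pi))$.

We interrupt the run if it exceeds ten times this bound, or if the procedure of Lemma 3.3 meets invalid probabilities. In that case we return the $Q$-component of $z_0$. By Markov's inequality, the coupling and Theorem 4.1, a run returns an $\varepsilon$-solution with probability at least $7/10$. We make $\lceil\log_2(1/\alpha)\rceil$ independent runs, evaluate $h$ at each output in $\mathcal O(md)$ operations, and keep the best one. ■

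**Corollary 4.1** *Let $A\in\mathbb R^{m\times d}$. Suppose that $Q$ is the standard simplex of $\mathbb R^d$ and the entries of $A$ lie in $[-1,1]$, or that $Q$ is the Euclidean unit ball and the rows of $A$ lie in $Q$. For $0<\varepsilon\le1$, an $\varepsilon$-solution to $\min_{x\in Q}\max_j(Ax)_j$ can be found with probability at least $1-\alpha$ in $\tilde{\mathcal O}(md+d^{3/2}/\varepsilon)$ operations.*

**Proof**
For the ball, take $r(x)=\|x\|_2^2/2$. For the simplex, let $\Lambda:=1+\ln(d)$. Take the norm $\|x\|_1/\sqrt\Lambda$ and $r(x)=(\ln(d)+\sum_ix_i\ln x_i)/\Lambda$, and divide $A$ and $\varepsilon$ by $\sqrt\Lambda$. In both cases, Theorem 4.2 applies with $\Pi=\mathcal O(d)$. ■

## 5 Semidefinite programming

### 5.1 The generic model

We return to (1.1) under the two assumptions of [BB].

**Assumption 1:** $C\succ0$.

**Assumption 2:** Some $\bar y\ge0$ satisfies $\sum_j\bar y_jA_j\succeq C$.

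Our method does not need to know $\bar y$. Let $B_j:=C^{-1/2}A_jC^{-1/2}$ and $\rho:=\max_j\|B_j\|_\infty$, where $\|\cdot\|_\infty$ is the spectral norm. The matrices used in [BB] are defined through a Cholesky factor of $C$ and have the same eigenvalues. We never form the $B_j$, which avoids the term $mn^3$ of (1.2).

Following [BB], we pass to the *generic model*

$$
f^*:=\min_{X\in Q}f(X),\qquad f(X):=\max_j\langle A_j,X\rangle_F,\qquad Q:=\{X\succeq0:\langle C,X\rangle_F=1\}.
$$

Assumption 2 gives $1\le\|\bar y\|_1f(X)$ on $Q$, so $f$ is positive there. For $X\in Q$, the matrix $X/f(X)$ is feasible for (1.1), with value $1/f(X)$. Conversely, a nonzero feasible $X$ gives the point $X/\langle C,X\rangle_F$ of $Q$, at which $f\le1/\langle C,X\rangle_F$. Finally, $|\langle A_j,X\rangle_F|\le\rho$ on $Q$. Hence

$$
\mathrm{OPT}=1/f^*\qquad\text{and}\qquad1\le\mathcal W=\rho\cdot\mathrm{OPT}\le\rho\,\|\bar y\|_1 .
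$$

**Lemma 5.1** *In $\tilde{\mathcal O}(mn^2+n^3)$ operations, we can compute a number $\bar\rho\in(0,4\rho]$ that satisfies $\bar\rho\ge\rho$ with probability at least $1-\alpha/2$.*

**Proof**
We use the power method. Let $k:=\lceil\log_2(2n)\rceil$, and draw $\lceil6\ln(2/\alpha)\rceil$ independent uniform vectors $u\in\{-1,1\}^n$. Set
$$\bar\rho:=\max\Big\{f(C^{-1}/n),\ 2\max_{j,u}\|B_j^ku\|_2^{1/k}\Big\}.$$
Once $C^{-1/2}$ is known, multiplying a vector by $B_j$ costs $\mathcal O(n^2)$ operations. Since $n^{1/(2k)}\le2$, we have $0<\bar\rho\le4\rho$.

Let $x$ be a unit eigenvector of some $B_j$ for an eigenvalue of modulus $\rho$. We have $\mathbb E\langle u,x\rangle^2=1$ and $\mathbb E\langle u,x\rangle^4\le3$. By the Paley–Zygmund inequality, $|\langle u,x\rangle|\ge1/2$ with probability at least $3/16$. One such $u$ suffices for $\bar\rho\ge2\cdot2^{-1/k}\rho\ge\rho$. All the draws fail with probability at most $\alpha/2$. ■

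### 5.2 Solving the generic model

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold, and let $\delta,\alpha\in(0,1)$. A randomized method returns a feasible point $X_\delta$ of (1.1) that satisfies $\langle C,X_\delta\rangle_F\ge(1-\delta)\,\mathrm{OPT}$ with probability at least $1-\alpha$. It uses at most*

$$
\tilde{\mathcal O}\left(\frac{n^3}{\delta}\,\max_{j=1,\dots,m}\|B_j\|_\infty\,\mathrm{OPT}+mn^2\right)
$$

*operations, where the hidden factor is polylogarithmic in $mn\mathcal W/(\delta\alpha)$.*

**Proof**
Compute $\bar\rho$ by Lemma 5.1 and put $\Lambda:=1+\ln(n)$. We work in the space of symmetric matrices, of dimension $d=n(n+1)/2$. Writing $\tilde X:=C^{1/2}XC^{1/2}$ and $\|\cdot\|_1$ for the trace norm, we choose

$$
\|X\|:=\frac{\|\tilde X\|_1}{\sqrt\Lambda},\qquad r(X):=\frac{\ln(n)+\mathrm{Tr}(\tilde X\ln\tilde X)}\Lambda,\qquad h_j(X):=\frac{\langle A_j,X\rangle_F}{\bar\rho\sqrt\Lambda}.
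$$

On positive semidefinite matrices of trace one, the function $\mathrm{Tr}(\tilde X\ln\tilde X)$ is $1$-strongly convex for the trace norm [Nes07]. The maximizer of $\langle G,X\rangle_F-r(X)$ over $Q$ is

$$
\frac{C^{-1/2}\exp(H)\,C^{-1/2}}{\mathrm{Tr}\exp(H)},\qquad H:=\Lambda\,C^{-1/2}GC^{-1/2}.
$$

So Assumption B holds with $\Pi=\mathcal O(n^3)$. The dual norm is $\|G\|_*=\sqrt\Lambda\,\|C^{-1/2}GC^{-1/2}\|_\infty$, so Assumption A holds whenever $\bar\rho\ge\rho$. Note also that $d^{3/2}=\mathcal O(n^3)$.

For $i=0,1,\dots$, apply the method of Theorem 4.2 with accuracy $2^{-i}/\sqrt\Lambda$ and failure probability $\alpha2^{-i-2}$. Let $X_i\in Q$ be its output. Stop at the first $i$ with $2^{-i}\bar\rho\le\delta f(X_i)$, and return the feasible matrix $X_\delta:=X_i/f(X_i)$.

Since $f(X_i)\ge f^*$ and $\bar\rho\le4\rho$, the last index satisfies $2^i\le8\mathcal W/\delta$. Stage $i$ costs $\tilde{\mathcal O}(mn^2+2^in^3)$ operations. Because of the interruption rule, this remains true if $\bar\rho<\rho$. Summing over the stages gives the stated complexity.

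With probability at least $1-\alpha$, we have $\bar\rho\ge\rho$ and every stage succeeds. At the last stage, we then have $f(X_i)-f^*\le2^{-i}\bar\rho\le\delta f(X_i)$. Therefore
$$\langle C,X_\delta\rangle_F=\frac1{f(X_i)}\ge\frac{1-\delta}{f^*}=(1-\delta)\,\mathrm{OPT}.$$
This proves the theorem. ■

## A Properties of the smoothing function

We prove Lemma 2.1. For $s\le0$, we have $q=-\ln(1-s)$ and $\nu=\psi'=e^q$. For $s\ge0$, we have $q=2(e^{s/2}-1)$, $\nu=1+q/2$ and $\psi'=(1+q/2)^2$. Consequently,

$$
\ln\nu\text{ and }\ln\psi'\text{ are 1-Lipschitz in }q,\qquad1/\nu\text{ is 1-Lipschitz in }s.\tag{A.1}
$$

(a) The first inequalities are immediate for $s\ge0$. For $s\le0$, they follow from $e^s\le1/(1-s)\le1$. As $\psi''\le\psi'$, we have $\psi''(t)\le e\,\psi'(s)$ whenever $|t-s|\le1$. Taylor's formula gives the bound on $\beta$.

(b) Write $\beta(s',s)=\int_s^{s'}\int_s^t\nu(t')^2\,dt'\,dt$, and change both variables to $q$. The integrand becomes $\nu(t')/\nu(t)$. By (A.1),
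$$\beta(s',s)\ge\int_0^u\!\!\int_0^xe^{-(x-x')}\,dx'\,dx=u-1+e^{-u}.$$
The right-hand side is increasing in $u$, and it is at least $u^2/2-u^3/6\ge u^2/3$ for $u\le1$.

(c) By (A.1), $|\psi'(s')-\psi'(s)|\le(e-1)\psi'(s)$. Since $d\psi'=\nu\,dq$, we also have $|\psi'(s')-\psi'(s)|\le e\,\nu(s)u$.

Let $x:=\nu(s)|s''-s|$. By (A.1), $\nu(t)\ge\nu(s)/(1+\nu(s)|t-s|)$. Squaring and integrating twice, we get
$$\beta(s'',s)\ge x-\ln(1+x)\ge\frac{x^2}{2(1+x)}\ge\frac{\min\{x,x^2\}}4 .$$
As $u\le1$, we have $ux\le u^2+\min\{x,x^2\}$. Hence $e\,ux\le3u^2+11\beta(s'',s)$.

(d) We have $|\zeta|=\int\nu(\bar s)/\nu\,dq$, where the integral runs over an interval of length $u$ with endpoint $q(s)$. By (A.1), the integrand lies in $[e^{-2},e^2]$ within distance $1$ of $q(s)$. Thus $|\zeta|\ge e^{-2}\min\{1,u\}$ in all cases, and $|\zeta|\le e^2u$ if $u\le1$. Both claims follow. ■
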